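\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\f}{\bm{f}}
\newcommand{\w}{\bm{\omega}}
\newcommand{\wl}{\underline{\bm{\omega}}}
\newcommand{\wu}{\overline{\bm{\omega}}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\sech}{sech}

\title{Optimal Objective-Gap Bounds for Interpretable Graph Partitioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spatial predictions can be summarized by dividing the locations into a few connected regions and reporting one value per region.
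Assembling the regions from preconstructed groups simplifies this task but increases the approximation error.
\citet{Shikuri} showed that the increase, relative to partitions that may split groups without creating bridges, is at most $2d$, where $d$ is the norm of the within-group residuals.
In this study, we determine the worst-case increase exactly, as an explicit function of the variance components of the aggregated solution.
It follows that the best constant is $\sqrt2$ and that, when the other components are fixed, the worst case has order $d^{4/3}$ rather than $d$.
We also show that the mean squared error increases by at most one third of the square of the largest within-group range.
These bounds hold for every graph and every number of regions, with no margin condition.
Instances on subgraphs of the square grid show that they are optimal.
\end{abstract}

\section{Introduction}
Spatial predictors return a value at every location, whereas decisions are often made for a small number of regions.
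Regionalization methods \citep{Duque} address this mismatch by dividing a contiguity graph into connected parts with similar values.
Exact optimization over individual locations is usually out of reach, so nearby locations are first merged into groups.
One then needs to know how much accuracy is lost by keeping these groups intact.

For groups formed by hyperrectangles, \citet{Surrogate} gave a guarantee that is linear in the side length.
The closest work to ours is \citet{Shikuri}, who introduced a class of partitions that may split groups but may not use split groups as bridges.
The main theorem there states that keeping the groups intact increases the optimal residual norm by at most $2d$, where $d$ is the norm of the within-group residuals.
A refinement counts only the groups that can be split simultaneously.
Both bounds are of first order in the within-group variation, and we are not aware of sharper ones for this problem.

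First-order estimates are also standard in quantization, where the optimal error is Lipschitz in the Wasserstein distance \citep{Graf}.
Faster rates are typically derived from a margin condition, which limits the mass near a decision boundary \citep{Levrard}.
For plug-in classifiers, a linear margin condition gives comparison inequalities with exponent $4/3$ in the $L^2$ norm and exponent $2$ in the supremum norm \citep{Audibert}.
No such condition is available for an arbitrary vector of black-box predictions.

In this study, we show that the exponents $4/3$ and $2$ hold for graph partitioning without a margin condition, and we identify the exact worst-case gap.
Theorem~\ref{main} improves both bounds of \citet{Shikuri}, and Theorem~\ref{sharp} shows that the new bounds are optimal at all positive values of their parameters.
Theorem~\ref{range} gives a second-order bound in terms of within-group ranges.
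Our starting point is the label reassignment argument of \citet{Shikuri}.
The new step is to perturb the values of the regions before reassigning labels and to average over the perturbation, which is reminiscent of dithering \citep{Roberts}.
Appendix~\ref{notation} lists the symbols, and Appendix~\ref{proofs} contains all proofs.

\section{Partition Constraints}
We use the model of \citet{Shikuri}.
Let $G=(V,E)$ be a graph on $V\coloneqq\{1,\dotsc,n\}$, and let $\f=(f_i)_{i\in V}\in\mathbb R^n$ be a vector of predictions.
With $W\coloneqq\{1,\dotsc,m\}$, a vector of \emph{labels} $\w\in W^n$ defines the regions $V_j(\w)\coloneqq\{i:\omega_i=j\}$.
Let $g(\w;\bm y)$ be the vector obtained from $\bm y\in\mathbb R^n$ by replacing each entry with the mean over its region.
For $\Omega'\subseteq W^n$, we write $\mathrm{GPP}(\Omega',\bm y)$ for the problem
\begin{align}
\min_{\w\in\Omega'}\|\bm y-g(\w;\bm y)\|_2.
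\end{align}

A fixed vector of \emph{sublabels} $\bm\sigma\in V_\circ^n$, where $V_\circ\coloneqq\{1,\dotsc,l\}$, divides $V$ into nonempty connected groups $S_k\coloneqq\{i:\sigma_i=k\}$.
Let $n_k\coloneqq|S_k|$, let $\mu_k$ be the mean of $\f$ on $S_k$, and let $\f_\sigma\coloneqq(\mu_{\sigma_i})_{i\in V}$.
The labels present in group $k$ form the set $L_k(\w)\coloneqq\{\omega_i:i\in S_k\}$.
The groups indexed by $B_\circ(\w)\coloneqq\{k:|L_k(\w)|>1\}$ are the \emph{boundary groups}, and the others are the \emph{core groups}.
Three search spaces are compared.

\begin{definition}[\citealp{Shikuri}]
\label{spaces}
For $\w\in W^n$, we write
\begin{itemize}
\item $\w\in\underline\Omega$ if $B_\circ(\w)=\emptyset$ and each $G[V_j(\w)]$ is empty or connected,
\item $\w\in\Omega$ if $G[V_j(\w)\setminus\bigcup_{k\in S_\circ}S_k]$ is empty or connected for all $j\in W$ and $S_\circ\subseteq B_\circ(\w)$,
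\item $\w\in\overline\Omega$ if $(j_{\sigma_i})_{i\in V}\in\underline\Omega$ for every choice of $j_k\in L_k(\w)$, $k\in V_\circ$.
\end{itemize}
\end{definition}

\begin{proposition}[\citealp{Shikuri}, Theorem 4.7]
\label{nested}
$\underline\Omega\subseteq\Omega\subseteq\overline\Omega$.
\end{proposition}

We assume throughout that $\underline\Omega\neq\emptyset$.
Let $\wl$, $\w_*$, and $\wu$ be optimal for $\mathrm{GPP}(\underline\Omega,\f_\sigma)$, $\mathrm{GPP}(\Omega,\f)$, and $\mathrm{GPP}(\overline\Omega,\f)$, respectively.
The first problem involves only the $l$ groups, and we call $\wl$ the aggregated solution.

\section{Objective Gap}
Let $\bar{\f}$ be the constant vector whose entries equal the mean of $\f$.
The aggregated solution determines the three components
\begin{align}
q\coloneqq\|g(\wl;\f)-\bar{\f}\|_2,\qquad
a\coloneqq\|\f_\sigma-g(\wl;\f)\|_2,\qquad
d\coloneqq\|\f-\f_\sigma\|_2.
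\end{align}
They measure the variation between regions, between groups of the same region, and within groups.
For $\w\in\underline\Omega$, the vectors $\bar{\f}$, $g(\w;\f)=g(\w;\f_\sigma)$, and $\f_\sigma$ are orthogonal projections of $\f$ onto nested subspaces.
Hence $\wl$ also solves $\mathrm{GPP}(\underline\Omega,\f)$ and maximizes $\|g(\w;\f)-\bar{\f}\|_2$ over $\underline\Omega$.
Moreover,
\begin{align}
u\coloneqq\|\f-g(\wl;\f)\|_2=\sqrt{a^2+d^2},\qquad
t\coloneqq\|\f-\bar{\f}\|_2=\sqrt{q^2+a^2+d^2}.
\end{align}

We measure the advantage of an assignment $\w$ over $\wl$ by
\begin{align}
\epsilon(\wl,\w)\coloneqq u-\|\f-g(\w;\f)\|_2,\qquad
\Delta(\w)\coloneqq u^2-\|\f-g(\w;\f)\|_2^2=\|g(\w;\f)-\bar{\f}\|_2^2-q^2.
\end{align}
The variation inside boundary groups is measured by
\begin{align}
b(\w)\coloneqq\Bigl(\sum_{k\in B_\circ(\w)}\sum_{i\in S_k}(f_i-\mu_k)^2\Bigr)^{1/2}\le d,\qquad
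b_*\coloneqq\max_{\w\in\Omega}b(\w).
\end{align}
In this notation, Theorem 4.4 and Corollary 4.11 of \citet{Shikuri} read
\begin{align}
\label{old}
\epsilon(\wl,\wu)\le\delta\coloneqq2d,\qquad
\epsilon(\wl,\w_*)\le\zeta\coloneqq u-\sqrt{u^2-b_*^2}+b_*.
\end{align}
This expression for $\zeta$ comes from the proof of Proposition 4.12 of that paper.
We use \eqref{old} only for comparison.

\section{Level Perturbation}
We call the value attached to a region its \emph{level}.
Sending a whole group to its nearest level causes a first-order loss when the group mean is close to the midpoint of two levels.
However, the midpoints can be moved at second-order cost, because regional means minimize a quadratic function.
In this section, we turn this observation into bounds on the objective gap.

\subsection{Perturbed Reassignment}
The reassignment in Lemma 4.3 of \citet{Shikuri} uses the regional means as levels.
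The same argument applies to arbitrary levels.

\begin{lemma}
\label{reassign}
For every $\w\in\overline\Omega$ and every $(c_j)_{j\in W}\in\mathbb R^m$,
\begin{align}
a^2\le\sum_{k\in V_\circ}n_k\min_{j\in L_k(\w)}(\mu_k-c_j)^2.
\end{align}
\end{lemma}

We apply Lemma~\ref{reassign} along a flow that moves all levels in the same direction, each at a speed equal to its absolute value.

\begin{definition}
\label{flow}
For $c,s,x\in\mathbb R$, let $c^{(s)}\coloneqq c\cosh s+|c|\sinh s$ and $\gamma(x,c)\coloneqq2xc-c^2$.
Given $\theta>0$ and $\beta\in[0,1]$, let
\begin{align}
K_1\coloneqq\sinh\theta+\beta\cosh\theta,\qquad K_2\coloneqq\cosh\theta+\beta\sinh\theta.
\end{align}
Let $\nu$ be the measure on $[-\theta,\theta]$ with density $(1-\beta^2)/2$ and an additional atom of mass $\beta(1-\beta)/2$ at each endpoint.
For a finite nonempty set $C\subset\mathbb R$, let
\begin{align}
\Gamma_C(\mu)\coloneqq\int\max_{c\in C}\gamma(\mu,c^{(s)})\dd\nu(s)+\beta^2\mu^2.
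\end{align}
\end{definition}

A group may select a different level for each $s$.
The next lemma shows that this freedom is worth a quadratic term, whatever the number and spacing of the levels.

\begin{lemma}
\label{key}
For every $\theta>0$, $\beta\in[0,1]$, $\mu\in\mathbb R$, and finite nonempty $C\subset\mathbb R$, there exists $z\in\mathbb R$ such that
\begin{align}
\Gamma_C(\mu)\ge2K_1\mu c-K_1K_2c^2+K_1^2(c-z)^2\qquad\text{for all }c\in C.
\end{align}
\end{lemma}

\subsection{Optimal Gap Bound}
The last term in Lemma~\ref{key} offsets the benefit of splitting a group.
Summing over the vertices leads to the following function, which is evaluated in Proposition~\ref{closed}.

\begin{definition}
\label{psi}
For $q,a,b\ge0$, let
\begin{align}
\label{psi_eq}
\Psi(q,a,b)\coloneqq\inf_{\theta>0,\ 0\le\beta\le1}
\Bigl\{\frac{1+\beta\tanh\theta}{\beta+\tanh\theta}
\Bigl(\bigl(\beta+(1-\beta^2)\theta\bigr)q^2+\beta^2a^2+b^2\Bigr)\Bigr\}-q^2.
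\end{align}
\end{definition}

The function $\Psi$ is nondecreasing in $b$, and the choice $\beta=1$ gives $\Psi(q,a,b)\le a^2+b^2$.
We can now state our main result.

\begin{theorem}
\label{main}
Every $\w\in\overline\Omega$ satisfies $\Delta(\w)\le\Psi(q,a,b(\w))$.
In particular,
\begin{align}
0\le\epsilon(\wl,\wu)&\le\delta^\star\coloneqq u-\sqrt{u^2-\Psi(q,a,d)},\\
0\le\epsilon(\wl,\w_*)&\le\zeta^\star\coloneqq u-\sqrt{u^2-\Psi(q,a,b_*)}.
\end{align}
\end{theorem}

Once $\wl$ is known, the quantities $q$, $a$, and $d$ are obtained in one pass over the data.
The new bounds are never weaker than those in \eqref{old}.

\begin{proposition}
\label{compare}
$\delta^\star\le\sqrt2\,d$ and $\zeta^\star\le\min\{\zeta,\sqrt2\,b_*\}$.
\end{proposition}

Proposition~\ref{compare} uses only the limit $\theta\to0$, in which the levels do not move.
A positive $\theta$ improves the order of the bound.

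\begin{corollary}
\label{fourthirds}
Every $\w\in\overline\Omega$ satisfies
\begin{align}
\Delta(\w)\le(3/2)^{2/3}\,t^{2/3}\,b(\w)^{4/3}.
\end{align}
Consequently, if $u>0$, then $\epsilon(\wl,\wu)\le(3/2)^{2/3}\,t^{2/3}d^{4/3}/u$.
\end{corollary}

\subsection{Second-Order Bound}
The norm $d$ allows the within-group variation to concentrate on a small fraction of the vertices.
When this variation is bounded uniformly, translating all levels by a common random amount gives a quadratic bound.

\begin{theorem}
\label{range}
Let $H(\w)\coloneqq\max_{k\in B_\circ(\w)}\max_{i,i'\in S_k}|f_i-f_{i'}|$, with $H(\w)\coloneqq0$ if $B_\circ(\w)=\emptyset$.
Then every $\w\in\overline\Omega$ satisfies
\begin{align}
\Delta(\w)\le\frac n3\,H(\w)^2.
\end{align}
\end{theorem}

Suppose that the predictor is $\Lambda$-Lipschitz and that each group has spatial diameter at most $D$.
By Theorem~\ref{range}, keeping the groups intact increases the optimal mean squared error by at most $\Lambda^2D^2/3$.
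Under the same assumptions, \eqref{old} gives a bound of order $\Lambda D\,u/\sqrt n$.

\section{Worst-Case Instances}
In this section, we show that the preceding bounds cannot be improved, even over the smaller space $\Omega$.
The instances are ladders whose rungs can be cut at any position.

\begin{definition}
\label{ladder}
Let $F:[0,1]^2\to\mathbb R$ be bounded and measurable, let $\rho\ge0$, and let $N>m$ be even.
The instance $I_N(F,\rho)$ is the subgraph of the square grid formed by the following groups.
\begin{itemize}
\item The two \emph{rails} are paths with $N$ vertices each. The predictions alternate between $\pm\rho/\sqrt N$ on the left rail and vanish on the right rail.
\item For $1\le k\le N$, the $k$-th \emph{rung} is a path with $N$ vertices. Its first and last vertices are joined to the $k$-th vertices of the left and right rails, respectively. The prediction at its $i$-th vertex is $1/N$ times the average of $F$ over $[\frac{k-1}N,\frac kN]\times[\frac{i-1}N,\frac iN]$.
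\item The $m+1$ \emph{leaves} are singleton groups with prediction $0$, attached to distinct vertices of the left rail.
\end{itemize}
\end{definition}

The leaves force the left rail to be a core group, which lets us prescribe $b_*$ and $d$ separately.
The following lemma describes the limit of large ladders.

\begin{lemma}
\label{limit}
Let $m\ge2$ and $q_0>0$.
Suppose that $F$ is nondecreasing in its second argument, and that $M(x)\coloneqq\int_0^1F(x,y)\dd y$ is nondecreasing, has integral zero, and satisfies
\begin{align}
\label{profile}
\int_x^1M(x')\dd x'\le q_0\sqrt{x(1-x)}\quad\text{for all }x\in[0,1],\text{ with equality at }x=\tfrac12.
\end{align}
Then $I_N(F,\rho)$ satisfies $b_*^2=\max_{\w\in\overline\Omega}b(\w)^2=d^2-\rho^2$.
Moreover, as $N\to\infty$,
\begin{align}
q\to q_0,\quad a^2\to\|M\|_{L^2}^2-q_0^2,\quad b_*^2\to\|F\|_{L^2}^2-\|M\|_{L^2}^2,\quad
\liminf\Delta(\w_*)\ge\|F\|_{L^1}^2-q_0^2.
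\end{align}
\end{lemma}

We take $M$ to be a scaled quantile function of Student's distribution with two degrees of freedom, with each tail replaced by its mean.
For this distribution, every threshold is the midpoint of the conditional means on its two sides \citep[cf.][]{Nevzorov}.
Hence a whole interval of thresholds gives equally good aggregated solutions, and averaging over perturbed levels loses nothing.

\begin{theorem}
\label{sharp}
Let $m\ge2$, $q_0,a_0>0$, and $0<b_0\le d_0$.
There is a sequence of instances on connected subgraphs of the square grid along which $(q,a,b_*,d)\to(q_0,a_0,b_0,d_0)$ and
\begin{align}
\lim\Delta(\w_*)=\lim\Delta(\wu)=\Psi(q_0,a_0,b_0).
\end{align}
\end{theorem}

Thus, for each $m\ge2$, any continuous function of $(q,a,b_*,d)$ that bounds $\epsilon(\wl,\w_*)$ on all instances is at least $\zeta^\star$ at positive arguments.
Taking $b_0=d_0$ gives the same conclusion for $\delta^\star$ among functions of $(q,a,d)$.
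The construction also identifies the infimum in \eqref{psi_eq}.

\begin{proposition}
\label{closed}
For $q,a,b>0$, let $\phi\coloneqq a^2/q^2$ and $\lambda\coloneqq(a^2+b^2)/q^2$, and let $\theta_0>0$ be the unique solution of $\sinh\theta_0\cosh\theta_0-\theta_0=b^2/q^2$.
Then
\begin{align}
\label{closed_eq}
\frac{\Psi(q,a,b)}{q^2}=
\begin{cases}
\sinh^2\theta_0&\text{if }\lambda\le\sinh\phi\cosh\phi,\\[2pt]
\bigl(\sech\phi+\sqrt{\lambda\tanh\phi-\tanh^2\phi}\,\bigr)^2-1&\text{if }\sinh\phi\cosh\phi<\lambda<e^{2\phi}-1,\\[2pt]
\lambda&\text{if }\lambda\ge e^{2\phi}-1.
\end{cases}
\end{align}
\end{proposition}

The simpler bounds are therefore also optimal in their respective forms.

\begin{corollary}
\label{constants}
For each $m\ge2$, none of the constants $\sqrt2$, $(3/2)^{2/3}$, and $1/3$ in
\begin{align}
\epsilon(\wl,\w_*)\le\sqrt2\,d,\qquad
\Delta(\w_*)\le(3/2)^{2/3}t^{2/3}d^{4/3},\qquad
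\Delta(\w_*)\le\tfrac13nH(\w_*)^2
\end{align}
can be decreased.
Moreover, for fixed $q,a>0$, we have $\delta^\star\sim(3q/2)^{2/3}d^{4/3}/(2a)$ as $d\to0$.
\end{corollary}

\section{Numerical Comparison}
Table~\ref{values} evaluates \eqref{old} and Theorem~\ref{main} at several parameter values.
The entries come from the formulas and are not experimental measurements.

\textbf{Setting.}
We normalize $t=1$ and take $u=0.65$, which lies within the range $0.388$--$0.873$ of mean errors reported for aggregated solutions by \citet{Shikuri}.
We vary $d$ and set $b_*=d$, so that $\zeta^\star=\delta^\star$.

\textbf{Results.}
The improvement grows as the groups become more homogeneous.
At $d=0.1$, the guaranteed gap falls to $4.1\%$, compared with $20.0\%$ for $\delta$ and $10.8\%$ for $\zeta$.
By Theorem~\ref{sharp}, each value in the last column is approached by actual instances.

\begin{table}[h]
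\centering
\caption{Bounds on $\epsilon(\wl,\w_*)$ as percentages of $t$, for $u=0.65\,t$ and $b_*=d$.}
\label{values}
\begin{tabular}{cccc}
\toprule
$d/t$ & $\delta$ & $\zeta$ & $\delta^\star$ (ours)\\
\midrule
0.30 & 60.0 & 37.3 & 21.7\\
0.20 & 40.0 & 23.2 & 11.2\\
0.10 & 20.0 & 10.8 & 4.1\\
0.05 & 10.0 & 5.2 & 1.6\\
0.01 & 2.0 & 1.0 & 0.18\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
In this study, we determined the largest possible advantage of bridge-free flexible boundaries over boundaries that follow preconstructed groups.
Averaging label reassignments over perturbed levels gives a bound that is optimal at all positive values of the variance components and for every $m\ge2$.
The advantage has order $4/3$ in the norm of the within-group residuals and order $2$ in the within-group range.
Our results concern optimal objective values and do not provide an efficient algorithm for $\mathrm{GPP}(\Omega,\f)$.
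The proofs use the ordering of the real line, and we leave vector-valued predictions for future work.

\clearpage
\appendix
\begin{center}{\Large\bfseries Supplementary Materials}\end{center}

\section{Notation}
\label{notation}
\begin{center}
\begin{tabular}{c|l}
\toprule
Notation & Description\\
\midrule
$n$, $m$, $l$ & numbers of vertices, labels, and groups\\
$S_k$, $n_k$, $\mu_k$ & the $k$-th group, its size, and its mean prediction\\
$L_k(\w)$, $B_\circ(\w)$ & labels present in $S_k$; indices of the boundary groups\\
$\underline\Omega$, $\Omega$, $\overline\Omega$ & see Definition~\ref{spaces}; their optimizers are $\wl$, $\w_*$, $\wu$\\
$q$, $a$, $d$ & $\|g(\wl;\f)-\bar{\f}\|_2$, $\|\f_\sigma-g(\wl;\f)\|_2$, $\|\f-\f_\sigma\|_2$\\
$u$, $t$ & $\sqrt{a^2+d^2}$, $\sqrt{q^2+a^2+d^2}$\\
$b(\w)$, $b_*$ & norm of $\f-\f_\sigma$ on the boundary groups; its maximum over $\Omega$\\
$H(\w)$ & largest range of $\f$ on a boundary group\\
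$\epsilon$, $\Delta$ & gaps in the objective and in its square\\
$c^{(s)}$, $\gamma$, $K_1$, $K_2$, $\nu$, $\Gamma_C$ & see Definition~\ref{flow}\\
$\Psi$ & see Definition~\ref{psi}\\
$x_+$ & $\max\{x,0\}$\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs}
\label{proofs}
Adding a constant to $\f$ changes none of $q$, $a$, $d$, $b$, $H$, and $\Delta$.
We therefore assume that $\bar{\f}=\bm0$, so that $\|\f_\sigma\|_2^2=q^2+a^2$.
We write $r_i\coloneqq f_i-\mu_{\sigma_i}$.
These residuals sum to zero on each group.

\subsection{Proof of Proposition~\ref{nested}}
We give a direct proof for completeness.
The first inclusion is immediate from the definitions.
Let $\w\in\Omega$, choose $j_k\in L_k(\w)$ for each $k$, and fix $j\in W$.
Let $T\coloneqq\bigcup_{k:j_k=j}S_k$.
A group outside $T$ that meets $V_j(\w)$ contains two labels, so it is a boundary group.
Deleting these groups from $V_j(\w)$ shows that $G[V_j(\w)\cap T]$ is empty or connected.
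Every group contained in $T$ is connected and meets $V_j(\w)\cap T$.
Hence $G[T]$ is empty or connected, and $\w\in\overline\Omega$.

\subsection{Proof of Lemma~\ref{reassign}}
Let $j_k\in L_k(\w)$ attain the $k$-th minimum.
Then $\w'\coloneqq(j_{\sigma_i})_{i\in V}$ belongs to $\underline\Omega$.
Since $\wl$ is optimal and means minimize sums of squares,
\begin{align}
a^2\le\|\f_\sigma-g(\w';\f_\sigma)\|_2^2\le\sum_kn_k(\mu_k-c_{j_k})^2.
\end{align}

\subsection{Proof of Lemma~\ref{key}}
Let $\alpha\coloneqq(1-\beta)/2\ge0$.
Then $\nu$ has density $2\alpha(\alpha+\beta)$ and atoms of mass $\alpha\beta$, and $K_1=2\alpha\sinh\theta+\beta e^\theta>0$.
Direct integration gives
\begin{align}
\int e^{\pm s}\dd\nu(s)+\beta^2e^\theta
&=(1-\beta^2)\sinh\theta+\beta(1-\beta)\cosh\theta+\beta^2e^\theta=K_1,\\
\int e^{\pm2s}\dd\nu(s)+\beta^2e^{2\theta}
&=\frac{1+\beta^2}2\sinh2\theta+\beta\cosh2\theta=K_1K_2.
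\end{align}
We have $c^{(s)}=ce^s$ for $c\ge0$ and $c^{(s)}=ce^{-s}$ for $c\le0$.
Therefore, for $c\in C$,
\begin{align}
\label{regret}
R(c)&\coloneqq\Gamma_C(\mu)-2K_1\mu c+K_1K_2c^2\nonumber\\
&=\int\Bigl(\max_{\tilde c\in C}\gamma(\mu,\tilde c^{(s)})-\gamma(\mu,c^{(s)})\Bigr)\dd\nu(s)+\beta^2(e^\theta c-\mu)^2\ge0.
\end{align}
It suffices to show that
\begin{align}
\label{pair}
\sqrt{R(c_1)}+\sqrt{R(c_2)}\ge K_1(c_1-c_2)\qquad\text{for all }c_1>c_2\text{ in }C.
\end{align}
Indeed, \eqref{pair} says that the closed intervals with centers $c\in C$ and radii $\sqrt{R(c)}/K_1$ intersect pairwise.
Their largest left endpoint $z$ then lies in all of them, so $R(c)\ge K_1^2(c-z)^2$ for all $c\in C$.

Fix $c_1>c_2$ in $C$, and let
\begin{align}
w(s)\coloneqq c_1^{(s)}-c_2^{(s)}>0,\qquad y(s)\coloneqq c_1^{(s)}+c_2^{(s)}-2\mu.
\end{align}
Then $\gamma(\mu,c_2^{(s)})-\gamma(\mu,c_1^{(s)})=w(s)y(s)$.
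Moreover,
\begin{align}
\label{speed}
y'(s)=|c_1^{(s)}|+|c_2^{(s)}|=\kappa w(s),\qquad\text{where }\kappa\coloneqq\frac{|c_1|+|c_2|}{c_1-c_2}\ge1.
\end{align}
To verify the second equality, note that it holds with $\kappa=1$ if $c_1\ge0\ge c_2$, and that otherwise the flow multiplies $c_1$ and $c_2$ by the same positive factor.
In particular, $y$ is strictly increasing.
Let $J_1$ and $J_2$ be the Lebesgue integrals of $w$ over the parts of $[-\theta,\theta]$ where $y>0$ and $y<0$, respectively.
Then
\begin{align}
\label{total}
J_1+J_2=\int_{-\theta}^\theta w(s)\dd s=2(c_1-c_2)\sinh\theta.
\end{align}

Let $x_1\coloneqq e^\theta c_1-\mu$.
We claim that
\begin{align}
\label{half}
\sqrt{R(c_1)}\ge\alpha J_1+\beta x_1.
\end{align}
If $J_1=0$, this follows from the last term of \eqref{regret}.
Otherwise, the part of $[-\theta,\theta]$ where $y>0$ is an interval with endpoints $s_0$ and $\theta$, where $s_0<\theta$ and $y(s_0)\ge0$.
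By \eqref{speed},
\begin{align}
y(\theta)=y(s_0)+\kappa J_1\ge J_1,\qquad
2\int_{s_0}^\theta wy\dd s=\frac{y(\theta)^2-y(s_0)^2}\kappa=J_1\bigl(y(\theta)+y(s_0)\bigr)\ge J_1y(\theta).
\end{align}
We also have $y(\theta)+w(\theta)=2(c_1^{(\theta)}-\mu)\ge2x_1$, because $c^{(\theta)}\ge e^\theta c$ for every real $c$.
For $c=c_1$, the integrand in \eqref{regret} is at least $(wy)_+$.
Keeping the density on $[s_0,\theta]$ and the atom at $\theta$, we obtain
\begin{align}
R(c_1)&\ge\alpha(\alpha+\beta)J_1y(\theta)+\alpha\beta\,w(\theta)y(\theta)+\beta^2x_1^2\nonumber\\
&\ge\alpha^2J_1^2+\alpha\beta J_1\bigl(y(\theta)+w(\theta)\bigr)+\beta^2x_1^2\nonumber\\
&\ge(\alpha J_1+\beta x_1)^2.
\end{align}
This proves \eqref{half}.

The measure $\nu$ is symmetric, $(-c)^{(-s)}=-c^{(s)}$, and $\gamma(-x,-c)=\gamma(x,c)$.
Hence, applying \eqref{half} to $-\mu$, $-C$, and the pair $-c_2>-c_1$ gives
\begin{align}
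\sqrt{R(c_2)}\ge\alpha J_2+\beta(\mu-e^\theta c_2).
\end{align}
By \eqref{total}, the two lower bounds add up to $(2\alpha\sinh\theta+\beta e^\theta)(c_1-c_2)=K_1(c_1-c_2)$.
Consequently, \eqref{pair} holds.

\subsection{Proof of Theorem~\ref{main}}
Fix $\w\in\overline\Omega$, $\theta>0$, and $\beta\in[0,1]$.
Let $p\coloneqq\|g(\w;\f)\|_2$, so that $p^2=q^2+\Delta(\w)$.
Let $\bm v\coloneqq g(\w;\f)/K_2$, and let $c_j$ be the value of $\bm v$ on $V_j(\w)$, with $c_j\coloneqq0$ for unused labels.
Put $C_k\coloneqq\{c_j:j\in L_k(\w)\}$.

Since $(\mu-c)^2=\mu^2-\gamma(\mu,c)$ and $\sum_kn_k\mu_k^2=q^2+a^2$, Lemma~\ref{reassign} with the levels $c_j^{(s)}$ gives
\begin{align}
\sum_kn_k\max_{c\in C_k}\gamma(\mu_k,c^{(s)})\le q^2\qquad\text{for every }s.
\end{align}
The total mass of $\nu$ is $(1-\beta^2)\theta+\beta-\beta^2$.
Integrating and adding $\beta^2(q^2+a^2)$, we obtain
\begin{align}
\label{upper}
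\sum_kn_k\Gamma_{C_k}(\mu_k)\le\bigl(\beta+(1-\beta^2)\theta\bigr)q^2+\beta^2a^2.
\end{align}

Let $z_k$ be given by Lemma~\ref{key} for $\mu_k$ and $C_k$.
Because the residuals sum to zero on $S_k$,
\begin{align}
\sum_{i\in S_k}\mu_kv_i=\sum_{i\in S_k}f_iv_i-\sum_{i\in S_k}r_i(v_i-z_k).
\end{align}
Summing the inequality of Lemma~\ref{key} with $c=v_i$ over $i\in S_k$ therefore yields
\begin{align}
n_k\Gamma_{C_k}(\mu_k)\ge\sum_{i\in S_k}\bigl(2K_1f_iv_i-K_1K_2v_i^2\bigr)
+\sum_{i\in S_k}\bigl(K_1^2(v_i-z_k)^2-2K_1r_i(v_i-z_k)\bigr).
\end{align}
By completing the square, the last sum is at least $-\sum_{i\in S_k}r_i^2$.
For a core group it is nonnegative, because $v_i$ is constant and the terms containing $r_i$ cancel.
Since $\f^\top\bm v=p^2/K_2$ and $\|\bm v\|_2^2=p^2/K_2^2$, it follows that
\begin{align}
\label{lower}
\sum_kn_k\Gamma_{C_k}(\mu_k)\ge\frac{K_1}{K_2}p^2-b(\w)^2.
\end{align}
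Combining \eqref{upper} and \eqref{lower} gives
\begin{align}
\label{master}
\frac{\beta+\tanh\theta}{1+\beta\tanh\theta}\,p^2\le\bigl(\beta+(1-\beta^2)\theta\bigr)q^2+\beta^2a^2+b(\w)^2.
\end{align}
Solving for $p^2$ and taking the infimum proves $\Delta(\w)\le\Psi(q,a,b(\w))$.

The upper bounds on $\epsilon$ follow from $\epsilon(\wl,\w)=u-\sqrt{u^2-\Delta(\w)}$, the monotonicity of $\Psi$, and the inequalities $b(\wu)\le d$ and $b(\w_*)\le b_*$.
Here $\w_*\in\overline\Omega$ by Proposition~\ref{nested}.
The lower bounds hold because $\wl$ is feasible for both problems.

\subsection{Proof of Proposition~\ref{compare}}
Let $0\le b\le d$ and $\rho\coloneqq\sqrt{d^2-b^2}$.
Letting $\theta\to0$ in \eqref{psi_eq} with $\beta>0$ fixed gives
\begin{align}
\Psi(q,a,b)\le\inf_{0<\beta\le1}\bigl(\beta a^2+b^2/\beta\bigr)=a^2+b^2-(a-b)_+^2.
\end{align}
Hence $\sqrt{u^2-\Psi(q,a,b)}\ge\|\bm y\|_2$ for $\bm y\coloneqq((a-b)_+,0,\rho)\in\mathbb R^3$.
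The vector $(a,b,\rho)$ has norm $u$ and lies within distance $\sqrt2\,b$ of $\bm y$.
The vector $(a,0,\rho)$ has norm $\sqrt{u^2-b^2}$ and lies within distance $b$ of $\bm y$.
By the triangle inequality,
\begin{align}
u-\sqrt{u^2-\Psi(q,a,b)}\le\min\bigl\{\sqrt2\,b,\ u-\sqrt{u^2-b^2}+b\bigr\}.
\end{align}
The choices $b=d$ and $b=b_*$ give the two claims.

\subsection{Proof of Corollary~\ref{fourthirds}}
We may assume that $\Delta\coloneqq\Delta(\w)=p^2-q^2$ is positive, where $p=\|g(\w;\f)\|_2\le t$.
With $\beta=0$, inequality \eqref{master} becomes $p^2\tanh\theta-\theta q^2\le b(\w)^2$.
If $q=0$, letting $\theta\to\infty$ gives $p^2\le b(\w)^2$, so $\Delta^{3/2}=p^3\le t\,b(\w)^2$.
If $q>0$, choose $\theta$ with $\cosh\theta=p/q$, so that $q\sinh\theta=\sqrt\Delta$.
Then
\begin{align}
b(\w)^2\ge q^2(\sinh\theta\cosh\theta-\theta)=2q^2\int_0^\theta\sinh^2s\dd s
=\int_0^{\sqrt\Delta}\frac{2x^2}{\sqrt{q^2+x^2}}\dd x\ge\frac{2\Delta^{3/2}}{3t}.
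\end{align}
This proves the first claim.
The second follows from $\Delta(\wu)=\epsilon(\wl,\wu)\bigl(u+\|\f-g(\wu;\f)\|_2\bigr)\ge u\,\epsilon(\wl,\wu)$.

\subsection{Proof of Theorem~\ref{range}}
Let $H\coloneqq H(\w)$, and let $\xi$ be uniformly distributed on $[-H,H]$.
Let $c_j$ be the mean of $\f$ on $V_j(\w)$, with $c_j\coloneqq0$ for unused labels, and let $\psi_k(x)\coloneqq\max_{j\in L_k(\w)}\gamma(x,c_j)$.
We first show that
\begin{align}
\label{convex}
\sum_{i\in S_k}\psi_k(f_i)\le n_k\,\mathbb E\,\psi_k(\mu_k+\xi).
\end{align}
For a core group, $\psi_k$ is affine and equality holds.
For a boundary group, we use the standard test for the convex order \citep{Shaked}.
The function $\psi_k$ is convex and piecewise affine, so it is an affine function plus a nonnegative combination of functions of the form $(\,\cdot-x)_+$.
It therefore suffices to prove
\begin{align}
\frac1{n_k}\sum_{i\in S_k}(r_i-x)_+\le\mathbb E(\xi-x)_+\qquad\text{for all }x\in\mathbb R.
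\end{align}
If $|x|\ge H$, the two sides are equal, because $|r_i|\le H$ and both distributions have mean zero.
If $|x|<H$, let $T\coloneqq\{i\in S_k:r_i>x\}$ and $\tau\coloneqq|T|/n_k$.
Then
\begin{align}
\frac1{n_k}\sum_{i\in S_k}(r_i-x)_+
=\frac1{n_k^2}\sum_{i\in T}\sum_{i'\in S_k\setminus T}(r_i-r_{i'})-\tau x
\le\tau(1-\tau)H-\tau x\le\frac{(H-x)^2}{4H}=\mathbb E(\xi-x)_+.
\end{align}
This proves \eqref{convex}.

Now apply Lemma~\ref{reassign} with the levels $c_j-\xi$ and take expectations.
By \eqref{convex} and $\psi_{\sigma_i}(f_i)\ge\gamma(f_i,c_{\omega_i})$,
\begin{align}
a^2&\le\sum_kn_k\,\mathbb E\bigl[(\mu_k+\xi)^2-\psi_k(\mu_k+\xi)\bigr]\nonumber\\
&\le\|\f_\sigma\|_2^2+\frac{nH^2}3-\sum_{i\in V}\gamma(f_i,c_{\omega_i})\nonumber\\
&=\|\f_\sigma\|_2^2-\|\f\|_2^2+\frac{nH^2}3+\|\f-g(\w;\f)\|_2^2.
\end{align}
Since $\|\f\|_2^2-\|\f_\sigma\|_2^2=d^2$ and $u^2=a^2+d^2$, we conclude that $\Delta(\w)\le nH^2/3$.

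\subsection{Proof of Lemma~\ref{limit}}
Let $F_N$ and $M_N$ be obtained by averaging $F$ and $M$ over the cells of the uniform partitions with mesh $1/N$.
Then $F_N\to F$ and $M_N\to M$ in $L^2$.
The instance has $n=N^2+2N+m+1$ vertices, and
\begin{align}
\label{norms}
\bar{\f}=\bm0,\qquad\|\f_\sigma\|_2^2=\|M_N\|_{L^2}^2,\qquad d^2=\|F_N\|_{L^2}^2-\|M_N\|_{L^2}^2+\rho^2.
\end{align}
Call $\w$ a \emph{cut} if label $1$ is given to the leaves, the left rail, and an initial segment of each rung, and label $2$ is given to all other vertices.
The segments may be empty or whole.
Each region of a cut consists of a core rail with pieces attached directly to it, so every cut belongs to $\Omega$.

\emph{Boundary groups.}
Let $\w\in\overline\Omega$.
Two of the $m+1$ leaves share a label $j$.
If the left rail contained another label, choosing that label for the rail would disconnect these two leaves, contrary to the definition of $\overline\Omega$.
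Thus the left rail is a core group, and $b(\w)^2\le d^2-\rho^2$.
The cut that halves every rung attains equality.
This proves the assertion about $b_*$, whose limit now follows from \eqref{norms}.

\emph{The aggregated solution.}
Let $A\subseteq[0,1]$ have measure $|A|$.
Since $M$ is nondecreasing, \eqref{profile} gives $\int_AM\le\int_{1-|A|}^1M\le q_0\sqrt{|A|(1-|A|)}$.
Applying this also to the complement of $A$, we obtain
\begin{align}
\label{sets}
\Bigl(\int_AM\Bigr)^2\le q_0^2|A|(1-|A|).
\end{align}
Let $\w\in\underline\Omega$, and associate the $k$-th rung with the interval $[\frac{k-1}N,\frac kN]$.
Suppose that the rungs of a region correspond to the set $A$.
Then the region has at least $N^2|A|$ vertices, and its predictions sum to $N\int_AM$.
Its contribution to $\|g(\w;\f)\|_2^2$ is thus at most $(\int_AM)^2/|A|$, and it is zero if $A$ is empty.

A nonempty region containing no rail is a single rung or a single leaf, and it contributes at most $\|M\|_{L^\infty}^2/N$.
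Let $A_1$ and $A_2$ correspond to the regions containing the rails, with $A_2\coloneqq\emptyset$ if these regions coincide.
Then $|A_1|+|A_2|\ge1-m/N$, and \eqref{sets} gives
\begin{align}
\|g(\w;\f)\|_2^2\le q_0^2(2-|A_1|-|A_2|)+\frac mN\|M\|_{L^\infty}^2\le q_0^2+\frac mN\bigl(q_0^2+\|M\|_{L^\infty}^2\bigr).
\end{align}
Conversely, join the first $N/2$ rungs and the leaves to the left rail, and the remaining rungs to the right rail.
The two regions have $N^2/2+O(N)$ vertices each, and their predictions sum to $\mp Nq_0/2$.
This assignment belongs to $\underline\Omega$ and satisfies $\|g(\w;\f)\|_2^2\to q_0^2$.
Therefore $q\to q_0$, and $a^2=\|\f_\sigma\|_2^2-q^2$ has the stated limit.

\emph{The flexible solution.}
The predictions are nondecreasing along each rung.
Hence there is a cut $\w$ in which a rung vertex has label $2$ exactly when its prediction is positive.
Let $\bm v$ equal $-1$ on $V_1(\w)$ and $1$ on $V_2(\w)$.
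The predictions on the left rail sum to zero, so
\begin{align}
\|g(\w;\f)\|_2\ge\frac{g(\w;\f)^\top\bm v}{\sqrt n}=\frac{\f^\top\bm v}{\sqrt n}=\frac N{\sqrt n}\|F_N\|_{L^1}\to\|F\|_{L^1}.
\end{align}
Since $\Delta(\w_*)\ge\Delta(\w)=\|g(\w;\f)\|_2^2-q^2$, the last claim follows.

\subsection{Proofs of Theorem~\ref{sharp} and Proposition~\ref{closed}}
Define $\phi$, $\lambda$, and $\theta_0$ as in Proposition~\ref{closed} for the triple $(q_0,a_0,b_0)$.

\emph{The group means.}
Parametrize $(0,1)$ by $x=(1+\tanh s)/2$.
Then $\mathrm dx=\frac12\sech^2s\dd s$ and $\sqrt{x(1-x)}=\frac12\sech s$.
Let
\begin{align}
\label{student}
M(x)\coloneqq
\begin{cases}
q_0\sinh s&\text{if }|s|\le\phi,\\
q_0e^\phi\operatorname{sign}(s)&\text{if }|s|>\phi,
\end{cases}
\end{align}
extended continuously to $x=0$ and $x=1$.
This function is nondecreasing and has integral zero.
We use the identities $e^\phi(1-\tanh\phi)=\sech\phi$ and $e^{2\phi}(1-\tanh\phi)=1+\tanh\phi$.
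For $|s|\le\phi$,
\begin{align}
\label{tail}
\int_x^1M=\frac{q_0}2(\sech s-\sech\phi)+\frac{q_0}2e^\phi(1-\tanh\phi)=\frac{q_0}2\sech s=q_0\sqrt{x(1-x)}.
\end{align}
On each of the two remaining intervals, $\int_x^1M$ is affine and agrees with the concave function $q_0\sqrt{x(1-x)}$ at both endpoints.
Thus \eqref{profile} holds.
Moreover,
\begin{align}
\|M\|_{L^2}^2=q_0^2\Bigl(\int_0^\phi\tanh^2s\dd s+1+\tanh\phi\Bigr)=q_0^2(1+\phi)=q_0^2+a_0^2.
\end{align}

\emph{The predictions.}
For $h>0$, let $Y\coloneqq\max\{|M|,q_0h\}$.
Let $F(x,y)\coloneqq Y(x)$ if $y>\frac12(1-M(x)/Y(x))$, and $F(x,y)\coloneqq-Y(x)$ otherwise.
Then $F$ is nondecreasing in $y$, and $\int_0^1F(x,y)\dd y=M(x)$.
As $h$ ranges over $(0,\infty)$, the quantity $\|F\|_{L^2}^2=\int Y^2$ increases continuously and strictly from $q_0^2+a_0^2$ to infinity.
Choose $h$ so that it equals $q_0^2+a_0^2+b_0^2=q_0^2(1+\lambda)$.
Let $p_0\coloneqq\|F\|_{L^1}=\int Y$ and $\rho\coloneqq\sqrt{d_0^2-b_0^2}$.

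By Lemma~\ref{limit}, the instances $I_N(F,\rho)$ satisfy $(q,a,b_*,d)\to(q_0,a_0,b_0,d_0)$ and $b(\wu)\le b_*$.
The function $\Psi$ is upper semicontinuous, being an infimum of continuous functions.
Hence Lemma~\ref{limit} and Theorem~\ref{main} give
\begin{align}
\label{sandwich}
p_0^2-q_0^2\le\liminf\Delta(\w_*)\le\limsup\Delta(\wu)\le\limsup\Psi(q,a,b_*)\le\Psi(q_0,a_0,b_0).
\end{align}
We now find $(\theta,\beta)$ for which the expression in braces in \eqref{psi_eq}, evaluated at $(q_0,a_0,b_0)$, equals $p_0^2$.

\emph{Case $h\le\sinh\phi$.}
Write $h=\sinh\theta$ with $0<\theta\le\phi$.
Then
\begin{align}
b_0^2=\int(Y^2-M^2)=q_0^2\int_0^\theta(\sinh^2\theta-\sinh^2s)\sech^2s\dd s=q_0^2(\sinh\theta\cosh\theta-\theta),
\end{align}
so $\theta=\theta_0$.
By \eqref{tail}, $p_0=q_0(\sinh\theta\tanh\theta+\sech\theta)=q_0\cosh\theta$.
For this $\theta$ and $\beta=0$, the expression in braces is $(\theta q_0^2+b_0^2)\coth\theta=p_0^2$.

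\emph{Case $\sinh\phi<h<e^\phi$.}
The function $Y$ equals $q_0h$ on a set of measure $\tanh\phi$ and equals $q_0e^\phi$ elsewhere.
Therefore,
\begin{align}
\lambda=(h^2+1)\tanh\phi,\qquad
\frac{p_0}{q_0}=\sech\phi+h\tanh\phi=\sech\phi+\sqrt{\lambda\tanh\phi-\tanh^2\phi}.
\end{align}
Take $\theta=\phi$ and $\beta=(h-\sinh\phi)/\cosh\phi\in(0,1)$.
Then $K_1=h$ and $K_2=p_0/q_0$.
Since $a_0^2=\phi q_0^2$, the expression in braces is
\begin{align}
\frac{K_2}{K_1}q_0^2(\beta+\lambda)=\frac{p_0q_0}h\bigl(h\sech\phi+h^2\tanh\phi\bigr)=p_0^2.
\end{align}

\emph{Case $h\ge e^\phi$.}
The function $Y$ is constant, so $p_0^2=\int Y^2=q_0^2+a_0^2+b_0^2$.
This is the expression in braces for $\beta=1$ and any $\theta$.

In each case $\Psi(q_0,a_0,b_0)\le p_0^2-q_0^2$, so equality holds throughout \eqref{sandwich}.
Together with $\Delta(\w_*)\le\Delta(\wu)$, this proves Theorem~\ref{sharp}.
The values $h=\sinh\phi$ and $h=e^\phi$ correspond to $\lambda=\sinh\phi\cosh\phi$ and $\lambda=e^{2\phi}-1$, respectively.
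Consequently, the three cases are those of \eqref{closed_eq}, and the values of $p_0$ give Proposition~\ref{closed}.

\subsection{Proof of Corollary~\ref{constants}}
For the first two constants, we apply Theorem~\ref{sharp} with $b_0=d_0$.

Let $a_0=1$ and $d_0>1$.
As $q_0\to\infty$, we have $e^{2\phi}-1\sim2/q_0^2$, whereas $\lambda=(1+d_0^2)/q_0^2$.
Thus the third case of \eqref{closed_eq} applies for large $q_0$, and $\epsilon(\wl,\w_*)/d$ tends to $\sqrt{1+d_0^2}/d_0$ along the corresponding instances.
This ratio approaches $\sqrt2$ as $d_0\downarrow1$.

Next, let $q_0=1$, $a_0^2=\theta$, and $d_0^2=\sinh\theta\cosh\theta-\theta$.
The first case of \eqref{closed_eq} gives $\Psi=\sinh^2\theta$.
As $\theta\to0$, we have $d_0^2\sim\frac23\theta^3$ and $t_0^2\coloneqq q_0^2+a_0^2+d_0^2\to1$.
Hence $\Psi/(t_0^{2/3}d_0^{4/3})\to(3/2)^{2/3}$.

For the third constant, take $M$ from \eqref{student} with $q_0=\phi=1$, and let $0<h<1$.
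Where $|M(x)|\ge h$, let $F(x,y)\coloneqq M(x)$.
Where $|M(x)|<h$, let
\begin{align}
F(x,y)\coloneqq
\begin{cases}
\frac12(M(x)+h)&\text{if }y>\frac12(1-M(x)/h),\\
\frac12(M(x)-h)&\text{otherwise.}
\end{cases}
\end{align}
For such $x$, we have $\int_0^1F\dd y=M$ and $\int_0^1|F|\dd y=|M|+(h-|M|)^2/(2h)$.
By \eqref{tail}, $\int|M|=1$.
The distribution of $M$ has density $\frac12(1+z^2)^{-3/2}$ on $(-1,1)$, so
\begin{align}
\|F\|_{L^1}=1+\int_0^h\frac{(h-z)^2}{2h}(1+z^2)^{-3/2}\dd z=1+\frac{h^2}6+O(h^4).
\end{align}
By Lemma~\ref{limit}, the instances $I_N(F,0)$ satisfy $\liminf\Delta(\w_*)\ge h^2/3+O(h^4)$.
The predictions have range at most $h/N$ on every group, so $\limsup nH(\w_*)^2\le h^2$.
Letting $h\to0$ shows that $1/3$ cannot be decreased.

Finally, fix $q,a>0$ and let $b=d\to0$.
Since $\lambda\to\phi<\sinh\phi\cosh\phi$, the first case of \eqref{closed_eq} eventually applies, with $\theta_0^3\sim3d^2/(2q^2)$.
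Therefore $\Psi\coloneqq\Psi(q,a,d)\sim(3q/2)^{2/3}d^{4/3}$.
Since $u\to a$, we conclude that $\delta^\star=\Psi/(u+\sqrt{u^2-\Psi})\sim\Psi/(2a)$.

\end{document}
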